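# ON THE DOMAIN SIZE OF A FIXED NUMBER OF HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many values each of $r\ge3$ hidden variables must have, for fixed $r$, if a binary constraint network is to represent a given relation on $n$ Boolean variables. For a random relation with about $2^{\alpha n}$ tuples, where $0<\alpha<1$ is fixed, the answer is $2^{(\kappa+o(1))n}$ with high probability. The exponent $\kappa$ equals $\alpha$ up to $\alpha=\frac1r$, stays at $\frac1r$ up to $\alpha=\frac2{r+1}$, and then equals $\frac\alpha2+\frac{1-\alpha}{r(r-1)}$. In the interior of the first two ranges we determine the domain size within a constant factor. In the interior of the third, the counting bound can be attained within a factor $2^{O(\sqrt n)}$, but the clique removal lemma prevents it from being attained within any constant factor. We also show that every relation with at most $2^{\alpha n}$ tuples can be represented with exponent $\kappa$ if $\lceil1/\kappa\rceil$ more hidden variables are allowed.

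## 1. Introduction

A network of binary constraints restricts its variables two at a time, and few relations can be described in this way. Hidden variables remove the limitation. We add new variables, constrain pairs as before, and project the solutions back on the original, visible, variables. The cost is measured by the number of hidden variables and by the size of their domains.

Dechter [6] posed the problem of trading one cost against the other. She defined $H_\rho(r)$ as the least domain size with which $r$ hidden variables can represent the relation $\rho$. She gave a scheme using roughly $|\rho|/r$ values, and showed that the relation "exactly one variable equals 1" needs that many. That relation, however, has only $n$ tuples. It leaves open what an additional hidden variable is worth when the number of stored tuples is much larger than their length, as in an associative memory.

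We answer this question for random relations. Put $N=2^n$ and

$$\kappa_r(\alpha)=\begin{cases}\alpha, & 0<\alpha\le \frac1r,\\[2pt] \frac1r, & \frac1r\le\alpha\le\frac2{r+1},\\[2pt] \frac\alpha2+\frac{1-\alpha}{r(r-1)}, & \frac2{r+1}\le\alpha<1.\end{cases}\tag{1}$$

Fix $r\ge3$ and $\alpha$, and let $\rho\subseteq\{0,1\}^n$ contain each tuple independently with probability $N^{\alpha-1}$. We prove that, with high probability, $H_\rho(r)=N^{\kappa_r(\alpha)+o(1)}$. Away from the two breakpoints we prove more:

| Range | $H_\rho(r)/N^{\kappa_r(\alpha)}$ |
|---|---|
| $0<\alpha<\frac1r$ | between two positive constants |
| $\frac1r<\alpha<\frac2{r+1}$ | between two positive constants |
| $\frac2{r+1}<\alpha<1$ | tends to infinity, but is at most $2^{O(\sqrt n)}$ |

The last line ties the problem to the Ruzsa–Szemerédi problem [14]. Its upper bound rests on Behrend's idea [4], and its lower bound on the removal lemma.

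We know of no earlier determination of this trade-off. The standard hidden-variable translation [2] spends one value per tuple. Krapivin, Przybocki and Subercaseaux [12] proved that relations with $M\le N/2$ tuples need $\Theta(n+\sqrt{M(n-\log_2M)})$ clauses in a CNF encoding, in the worst case. Their encodings may use any number of auxiliary variables, and the square root corresponds to the limit $r\to\infty$ in (1).

The clique memories of Gripon and Berrou [11] are the special networks in which each hidden variable copies a block of visible variables. Their estimate of the number of accepted tuples, made under an independence approximation, points to the breakpoint $2/(r+1)$. Our representations are exact, and our lower bounds apply to all networks.

Section 2 fixes notation, and Section 3 settles the first two ranges. Section 4 gives a scheme for the third range and a scheme for arbitrary relations. Section 5 proves the lower bound in the third range. Examples and conclusions follow in Sections 6 and 7.

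## 2. Definitions and preliminaries

All visible variables are Boolean.

**Definition:** A binary network on visible variables $X_1,\dots,X_n$ and hidden variables $Y_1,\dots,Y_r$ **represents** $\rho$ if the projection of its solution set on the visible variables is $\rho$. The least $k$ for which such a network exists, with at most $k$ values per hidden variable, is $H_\rho(r)$.

Let $V_i$ be the domain of $Y_i$. The visible tuples compatible with a hidden value $u$ form a subcube $Q(u)$, possibly empty. The compatible pairs of hidden values form an $r$-partite graph $G$. A **clique** always means a clique with one value from each part. For $y\in V_1\times\dots\times V_r$ define

$$box(y)=\bigcap_iQ(y_i),\qquad rel(Q,G)=\bigcup_{y\text{ a clique of }G}box(y).$$

A network with no constraints among its visible variables represents $rel(Q,G)$. If $\rho$ shows all four patterns on every pair of variables, then any such constraints in a network for $\rho$ are vacuous.

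We use three simple observations.

* Domains can be padded with values whose subcube is empty.
* A union of relations $rel(Q,G)$, all with the same number $r\ge2$ of hidden variables, is represented by the disjoint union of their graphs. The domain sizes add.
* Subcubes that intersect pairwise have a common point.

From now on $r\ge3$ and $0<\alpha<1$ are fixed, $n\to\infty$, and constants may depend on $r$ and $\alpha$. We write

$$m=N^\alpha,\qquad q=\frac mN,\qquad R=\binom r2,\qquad\theta=\frac2{r+1},\qquad K=m^{1/2}q^{-1/(2R)}.$$

Thus $K=N^{\kappa_r(\alpha)}$ when $\alpha\ge\theta$. Since $\binom a2-1=(a-2)(a+1)/2$, we have

$$\theta\left(\tbinom a2-1\right)\le a-2\qquad(2\le a\le r),\quad\text{with equality for }a=r.\tag{2}$$

A **random relation** contains each tuple independently with probability $q$. "With high probability" (w.h.p.) means with probability $1-o(1)$. A tuple of $\rho$ is **isolated** if no tuple at Hamming distance 1 from it is in $\rho$.

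**Lemma 1:** There is a constant $d_0$ such that a random relation $\rho$ has the following properties w.h.p.

1. It has at most $2m$ tuples and at least $m/2$ isolated tuples, and it shows all patterns on every pair of variables.
2. It contains no subcube of dimension $d_0$.
3. Every subcube of codimension $j$ contains at most $6\max(m2^{-j},n)$ of its tuples.
4. If $\alpha<1/r$, every subcube of codimension at least $n/r$ contains $O(1)$ of its tuples.

**Proof:** The expected number of non-isolated tuples is at most $mnq=o(m)$, so (1) follows from the Markov and Chernoff inequalities. For the other parts take a union bound over the $3^n$ subcubes. For (2), choose $d_0$ so that $3^nq^{2^{d_0}}\to0$. A binomial variable with mean $\mu$ is at least $t$ with probability at most $2^{-t}$ when $t\ge6\mu$, which gives (3). For every positive integer $t$ the same probability is at most $\mu^t$, which gives (4). □

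If $\rho=rel(Q,G)$, then each isolated tuple $x$ has a **witness**, that is, a clique whose box is exactly $\{x\}$.

## 3. Using hidden variables that copy blocks

The simplest scheme splits the visible variables into $r$ blocks and lets $Y_i$ copy block $i$. Two values are compatible when they occur together in a stored tuple.

Call $\sigma\subseteq A_1\times\dots\times A_r$ **closed** if it contains every point that agrees, on each pair of coordinates, with some member of $\sigma$. In other words, $\sigma$ is represented by its minimal network [13]. The block scheme is exact for closed sets. We show that a sufficiently sparse random set splits into few of them.

**Lemma 2:** Let $|A_i|\le D$ for all $i$. Let $\sigma$ contain each point of $\prod A_i$ independently with probability $q$, where $qD^{r-2+\theta}\le\eta\le1$. For every integer $t\ge1$, the set $\sigma$ is a union of $Rt$ closed sets, except with probability at most $D^r(Ct^R\eta)^t$. Here $C$ depends only on $r$.

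**Proof:** A **conflict** is a set $Z$ of at most $R$ points for which some $y\notin Z$ has two properties. Each member of $Z$ agrees with $y$ on at least two coordinates, and on each pair of coordinates some member of $Z$ agrees with $y$. A conflict has at least two points, and a set containing no conflict is closed.

Fix a set $T$ of at most $Rt$ points. We claim that

$$\sum_Zq^{|Z\setminus T|}\le Ct^R\eta,\tag{3}$$

where $Z$ ranges over the conflicts that meet $T$ but are not contained in it.

There are at most $(Rt)^R$ choices for $Z\cap T$, and $O(1)$ choices for the sets of coordinates on which the members of $Z$ agree with $y$. Suppose the agreement sets of the members of $Z\cap T$ cover $s\ge2$ coordinates. Then $y$ has at most $D^{r-s}$ choices. A member of $Z\setminus T$ whose agreement set has size $a$ has at most $D^{r-a}$ choices. By (2), it contributes a factor of at most

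$$qD^{r-a}\le\eta D^{-(a-2+\theta)}\le\eta D^{-\theta\binom a2}.$$

There is at least one such member, and together these members cover at least $R-\binom s2$ pairs of coordinates. Again by (2), $\theta(R-\binom s2)\ge r-s$. The product of all the powers of $D$ is therefore at most 1, which proves (3).

Now start from one point and add conflicts one at a time, each meeting the current set without being contained in it. During the first $t$ steps the set has at most $Rt$ points. By (3), the expected number of $t$-step sequences inside $\sigma$ is at most $D^r(Ct^R\eta)^t$.

If there is no such sequence, every connected component of the hypergraph of conflicts in $\sigma$ has at most $Rt$ points. Using $Rt$ colors, give distinct colors to the points of each component. No color class contains a conflict. □

**Theorem 1:** For a random relation, w.h.p.,

$$H_\rho(r)=\Theta(m)\ \text{ if }\alpha<\tfrac1r,\qquad H_\rho(r)=\Theta(N^{1/r})\ \text{ if }\tfrac1r<\alpha<\theta.$$

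The lower bound $\Omega(N^{1/r})$ holds for all $\alpha>1/r$. At $\alpha=1/r$, the value $H_\rho(r)$ lies between $\Omega(m/n)$ and $2m$.

**Proof:** Let a network with $k$ values per hidden variable represent $\rho$. Every witness contains a value whose subcube has codimension at least $n/r$. Hence at most $rk$ such subcubes cover at least $m/2$ tuples of $\rho$. All the lower bounds now follow from parts 3 and 4 of Lemma 1.

Giving one hidden variable a value for each tuple shows that $H_\rho(r)\le|\rho|\le2m$, as in [6].

For $\alpha<\theta$, use $r$ nearly equal blocks and put $D=2^{\lceil n/r\rceil}$. Since $r-2+\theta=r(1-\theta)$, Lemma 2 applies with $\eta=O(N^{\alpha-\theta})$. For a large constant $t$ its failure probability is $o(1)$. Thus $\rho$ is a union of $O(1)$ closed sets, and $H_\rho(r)=O(N^{1/r})$. □

## 4. Hidden variables linked by equations

### 4.1 Enforcing linear equations

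Beyond $\alpha=\theta$ we let many closed sets share the same hidden values. To keep these sets apart we need linear equations involving more than two hidden variables. Such equations can be enforced cheaply, without adding variables. The next lemma is a form of the squaring method of Abboud, Lewi and Williams [1], which is related to Behrend's construction [4].

Fix a prime $P$ between $2^{\sqrt n}$ and $2^{\sqrt n+1}$.

**Lemma 3:** Let $(Q,G)$ have a fixed number $h\ge2$ of hidden variables, each with at most $k$ values. Let $f_i:V_i\to\mathbb F_P^d$, where $d=O(\sqrt n)$. The union of $box(y)$ over the cliques satisfying $\sum_if_i(y_i)=0$ can be written as $rel(Q',G')$, with $h$ hidden variables and $k2^{O(\sqrt n)}$ values per variable.

**Proof:** Regard $f_i(y_i)$ as an integer vector with entries in $\{0,\dots,P-1\}$. The **signature** of $y$ consists of the integer vector $w=\sum_if_i(y_i)$ and all the inner products $\langle f_i(y_i),f_j(y_j)\rangle$ and $\langle f_i(y_i),w\rangle$.

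If the equation holds, then $w\in P\cdot\{0,\dots,h-1\}^d$. Its solutions therefore have at most $h^d(hdP^2)^{h^2+h}=2^{O(\sqrt n)}$ signatures.

For each such signature, including its vector $w$, keep the values and edges of $G$ that have the prescribed inner products. Every clique with that signature survives. For any surviving clique, the prescribed products determine $\|\sum_if_i(y_i)-w\|^2$, so this number is zero and the clique satisfies the equation. Take the disjoint union over signatures. □

A constant number of such equations can be concatenated into one.

### 4.2 A scheme for random relations

We cut the relation into slices sparse enough for Lemma 2 and place the slices on edge-disjoint cliques. Packings of this kind come from Ruzsa and Szemerédi [14], and Dell and van Melkebeek [7] used them to combine many instances of a problem into one.

**Theorem 2:** If $\theta\le\alpha<1$, a random relation satisfies $H_\rho(r)\le K2^{O(\sqrt n)}$ w.h.p.

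**Proof:** Let $b$ be the least nonnegative integer for which $n'=n-2b$ satisfies $(1-\theta)n'\le(1-\alpha)n-\sqrt n$. Since $\alpha\ge\theta$,

$$n'=\frac{1-\alpha}{1-\theta}\,n-O(\sqrt n).$$

Write a tuple as $(z,x')$, where $z=(z_1,z_2)$ and $z_1,z_2\in\{0,1\}^b$. Split $x'$ into nearly equal blocks $x'_1,\dots,x'_r$. Each value of $z$ defines a slice of $\rho$.

Apply Lemma 2 to each slice, with $D=2^{\lceil n'/r\rceil}$, $\eta=O(2^{-\sqrt n})$ and $t=n$. The failure probability is $o(1/N)$ per slice. So, w.h.p., $\rho$ is a union of $Rn$ relations all of whose slices are closed. It suffices to represent one such relation $\sigma$.

Embed $\{0,1\}^b$ in $\mathbb F_P^d$, where $d=\lceil b/\log_2P\rceil$, and put

$$v_i(z)=z_1+(i-1)(z_2-z_1),\qquad i=1,\dots,r.$$

Since $P>r$, any two of these vectors determine $z$.

A value of $Y_i$ is a pair $(v,a)$, where $v\in\mathbb F_P^d$ and $a$ is a pattern for block $i$. Its subcube requires $x'_i=a$ and, if $i\le2$, also $z_i=v$. For every $(z,x')\in\sigma$ and every $i<j$, join $(v_i(z),x'_i)$ to $(v_j(z),x'_j)$. Finally, use Lemma 3 to impose $v_i=v_1+(i-1)(v_2-v_1)$ for $i\ge3$.

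Every tuple of $\sigma$ is represented. Conversely, take a clique that satisfies the equations. Its edge between $Y_1$ and $Y_2$ comes from some slice $z$, and the equations give $v_i=v_i(z)$ for all $i$. Hence all its edges come from that slice. The slice is closed, so the box of the clique is a single tuple of $\sigma$.

The domain size is $2^{b+n'/r+O(\sqrt n)}$, and

$$b+\frac{n'}r=\frac n2-\frac{r-2}{2r}\,n'=\left(\frac\alpha2+\frac{1-\alpha}{r(r-1)}\right)n+O(\sqrt n).\qquad\square$$

### 4.3 A scheme for arbitrary relations

For an arbitrary relation we supply the randomness by hashing. The $R$ constraints among $r$ hash values then act as a Bloom filter [5]. To use Lemma 3 we take linear hash functions, which are far from fully independent. The following inequality shows that their dependencies do no harm.

**Lemma 4:** Assign a nonzero vector $v_{ij}$, over any field, to each edge of the complete graph on $r$ vertices. Let $t$ be the rank of all these vectors, and let $t_i$ be the rank of those at vertex $i$. Then

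$$\sum_it_i\ge2t+\theta(R-t).$$

**Proof:** Choose $t$ edges whose vectors form a basis, and let $B_i$ be the set of basis edges at $i$. Put $\xi_i=t_i-|B_i|\ge0$ and $\xi=\sum_i\xi_i=\sum_it_i-2t$. We must show that $R-t\le\xi(r+1)/2$. If $\xi\ge r-2$, this follows from $R-t\le R-1=(r-2)(r+1)/2$. So assume $\xi<r-2$.

Expand all vectors in the chosen basis. Call $i$ **tight** if $\xi_i=0$. Every vector at a tight vertex $i$ is supported on $B_i$. A non-basis edge $ij$ has $B_i\cap B_j=\emptyset$, so its ends cannot both be tight. At most $\xi$ vertices are not tight, and at most $\binom\xi2$ edges join two of them.

Fix a vertex $i$ that is not tight, and suppose $u$ non-basis edges join it to tight vertices. Write their vectors as the rows of a matrix. The row of $ij$ is nonzero and supported on $B_j$. Each column therefore has at most two nonzero entries, and the columns in $B_i$ are zero. A column basis must have a nonzero entry in every row, so the rank is at least $u/2$. As the rows avoid $B_i$, we get $\xi_i\ge u/2$.

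Counting the non-basis edges now gives

$$R-t\le\binom\xi2+2\xi=\frac{\xi(\xi+3)}2\le\frac{\xi(r+1)}2.\qquad\square$$

**Theorem 3:** Let $1/r\le\alpha<1$, $\kappa=\kappa_r(\alpha)$ and $\ell=\lceil1/\kappa\rceil$. Every $\rho\subseteq\{0,1\}^n$ with at most $N^\alpha$ tuples satisfies

$$H_\rho(r+\ell)\le N^\kappa2^{O(\sqrt n)}.$$

**Proof:** Here $N^\kappa=\max(N^{1/r},K)$. Let $k=P^d$ be the least power of $P$ that is at least $C_0N^\kappa$, where $C_0$ is a large constant. Let $\sigma\subseteq\rho$ have $\mu\ge1$ tuples. We will represent a subset containing at least three quarters of $\sigma$. Repeating this $O(n)$ times on the tuples not yet covered proves the theorem.

Choose independent uniformly random linear maps $h_1,\dots,h_r:\mathbb F_P^n\to\mathbb F_P^d$. Form an $r$-partite graph by joining $h_i(x)$ to $h_j(x)$ for all $x\in\sigma$ and $i<j$. A Boolean tuple $x$ is **accepted** if $(h_1(x),\dots,h_r(x))$ is a clique.

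If $x\notin\sigma$ is accepted, there are tuples $x^{ij}\in\sigma$ such that $h_i$ and $h_j$ both vanish on $v_{ij}=x^{ij}-x\ne0$. For a given family $(x^{ij})$ this has probability $k^{-\sum t_i}$, in the notation of Lemma 4.

An affine space of dimension $t$ contains at most $2^t$ Boolean points, because it projects injectively on some $t$ coordinates. Hence only $O(\mu^t)$ families have rank $t$. By Lemma 4, $x$ is accepted with probability

$$O\Big(\sum_{t=1}^R\mu^tk^{-2t-\theta(R-t)}\Big).$$

The terms form a geometric progression from $\mu k^{-r}$ to $(\mu/k^2)^R$. Both ends are at most $\mu/(C_0N)$. For the second we use $\mu\le m$ and $(m/K^2)^R=q$. So, for large $C_0$, the expected number of accepted tuples outside $\sigma$ is at most $\mu/8$.

A tuple of $\sigma$ shares an edge with another tuple of $\sigma$ with probability at most $R\mu/k^2\le1/8$. We can therefore fix the maps so that the wrongly accepted tuples and the sharing tuples together number at most $\mu/4$. Delete one edge from the clique of each wrongly accepted tuple. Each deletion affects at most one non-sharing tuple of $\sigma$. The accepted tuples now form a subset of $\sigma$ of size at least $3\mu/4$.

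To represent this subset, use $r$ hidden variables constrained by the graph, and $\ell$ more that copy nearly equal blocks of $x$. The latter have at most $2N^\kappa$ values each. Every $h_i(x)$ is a sum of functions of the blocks, so Lemma 3 enforces the equations $Y_i=h_i(x)$. □

For $\alpha<1/r$ the same bound is immediate from $H_\rho(1)\le|\rho|$.

## 5. A lower bound beyond counting

The quantity $K$ comes from counting. The witnesses of $m$ tuples use at most $Rm$ edges. There are roughly $(k^2/m)^{Rm}$ graphs of that size, against roughly $q^{-m}$ relations, and the two numbers agree at $k=K$. We show that almost all of these graphs are unusable, and that this forces $k$ to be larger.

### 5.1 Two results from extremal combinatorics

Let $\varepsilon_r(\delta)$ be the least $\varepsilon$ with the following property. For every $k$, each $r$-partite graph with parts of size $k$ and at most $\delta k^r$ cliques has a set of at most $\varepsilon k^2$ edges meeting all its cliques. The **removal lemma** [9, 14] states that $\varepsilon_r(\delta)\to0$ as $\delta\to0$.

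We also use hypergraph containers [3, 15]. The following is a weakened form of Corollary 3.6 of [15]. It also follows from Corollary 1.3 of [16], with the constant given in its proof.

**Container theorem:** For each $R\ge2$ there is $c_R>0$ such that the following holds. Let $\mathcal H$ be an $R$-uniform hypergraph with $v$ vertices, $e(\mathcal H)>0$ edges and average degree $\bar d$, and let $0<\delta,\tau<1/2$. Suppose that, for $2\le j\le R$, every $j$ vertices lie in at most $c_R\delta^2\tau^{j-1}\bar d$ edges. Then there is a family of at most

$$\exp\big(c_R^{-1}\tau v\log(1/\tau)\log(1/\delta)\big)$$

vertex sets, called containers, each spanning at most $\delta e(\mathcal H)$ edges. Every vertex set that spans at most $c_R\delta^2\tau^Re(\mathcal H)$ edges lies in a container.

Combining containers with removal to count graphs with few cliques is a known method [3, 15]. The difficulty here is that a network may have many cliques, since a single tuple can have exponentially many witnesses.

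### 5.2 The lower bound

**Theorem 4:** If $\theta<\alpha<1$, there is a constant $c>0$ such that a random relation satisfies, w.h.p.,

$$H_\rho(r)\ge cK\,\varepsilon_r(2^{-cn})^{-1/(r(r-1))}.$$

In particular, $H_\rho(r)/K\to\infty$ in probability.

**Proof:** For small positive constants $\gamma$ and $c_0$, chosen below, put

$$\delta=2^{-\gamma n},\qquad\varepsilon=\max\big(\varepsilon_r(2\delta),\,2^{-n^{2/3}}\big),\qquad k=\lfloor c_0K\varepsilon^{-1/(2R)}\rfloor,\qquad p=\frac m{k^2}.$$

For large $n$ we have $K\le k\le K2^{o(n)}$. Consequently $p$ is exponentially small, and

$$qp^{-R}=(k/K)^{2R},\qquad pk^\theta=2^{gn+o(n)},\quad\text{where }g=\frac{\alpha(r+1)-2}{r^2-1}>0.\tag{4}$$

In particular $m\ge k^{2-\theta}\ge k^{3/2}$. The number of maps $Q$ on $r$ domains of size $k$ is therefore $(3^n+1)^{rk}=2^{o(m)}$.

Suppose $\rho$ has the properties in Lemma 1 and equals $rel(Q,G)$, with domains of size $k$. We show that $\rho$ then belongs to one of two events, each of probability $o(1)$. To bound these probabilities we use that a fixed set of $a$ tuples lies in $\rho$ with probability $q^a$. We also use that a set of size at most $v$ has at most $(ev/a)^a$ subsets of size at most $a$, when $v\ge a$.

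**Step 1: Pruning.** Choose one witness for each isolated tuple. Discard every value that occurs in fewer than $m/(4rk)$ chosen witnesses, by making its subcube empty. At least $m/4$ witnesses survive. Let $\rho_0$ be the set of their tuples, and replace $G$ by the union of these witnesses.

Now $G$ has at most $2Rm$ edges. Adjacent values have intersecting subcubes, so every clique of $G$ has a nonempty box, and this box is contained in $\rho$.

For each subcube $B$ of codimension $j$ and each $i$,

$$|\{u\in V_i:\emptyset\ne Q(u)\subseteq B\}|\le24rk\,2^{-j}.\tag{5}$$

Indeed, the values counted here account for disjoint sets of tuples of $\rho\cap B$, each of size at least $m/(4rk)>6n$. If there is any such value, part 3 of Lemma 1 gives $|\rho\cap B|\le6m2^{-j}$, and (5) follows.

**Step 2: Few assignments have their box in $\rho$.** Let $\mathcal B$ consist of all $y\in\prod V_i$, cliques or not, with $\emptyset\ne box(y)\subseteq\rho$. We claim that

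$$\beta:=|\mathcal B|/k^r\le2^{-c_1n},\tag{6}$$

where $c_1>0$ depends only on $r$ and $\alpha$.

Let $I(u)$ be the set of coordinates fixed by $Q(u)$. For a large constant $t$, draw independent uniform values $u_i^1,\dots,u_i^t$ from each $V_i$. With probability at least $\beta^{t^r}$, all $t^r$ combinations lie in $\mathcal B$. This is the box inequality of Erdős [8], obtained by applying Jensen's inequality once for each part.

On this event put $J_i^a=\bigcap_{a'\ne a}I(u_i^{a'})$. For fixed $i$, the $t$ sets $J_i^a\setminus I(u_i^a)$ are disjoint, so one of them has at most $n/t$ elements. By symmetry, with probability at least $\beta^{t^r}/t^r$, all combinations lie in $\mathcal B$ and $|J_i^1\setminus I(u_i^1)|\le n/t$ for every $i$. Fix the samples with $a\ge2$ so that the conditional probability is at least this large. Call the successful choices of $y=(u_1^1,\dots,u_r^1)$ **good**.

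A coordinate outside $\bigcup_iJ_i^1$ is free in the box of some combination of the fixed samples. By part 2 of Lemma 1, there are at most $d_0t^r$ such coordinates. Choose disjoint sets $J_i\subseteq J_i^1$ with the same union. For a good $y$, the sets $L_i=J_i\cap I(y_i)$ satisfy

$$|J_i\setminus L_i|\le n/t,\qquad\sum_i|L_i|\ge n-rn/t-O(1).$$

There are at most $2^{r\,\mathrm{Ent}(1/t)n}$ possibilities for $(L_1,\dots,L_r)$, where $\mathrm{Ent}$ is the binary entropy function. There are at most $2m$ possibilities for a tuple $x\in box(y)$. Given these, $Q(y_i)$ lies in the subcube that agrees with $x$ on $L_i$, so (5) leaves $O(k2^{-|L_i|})$ choices for $y_i$. Counting the good $y$ gives

$$\beta^{t^r}/t^r=O\big(q\,2^{(r\,\mathrm{Ent}(1/t)+r/t)n}\big).$$

Choosing $t$ with $r\,\mathrm{Ent}(1/t)+r/t\le(1-\alpha)/2$ proves (6).

Now set $\gamma=\min(c_1,g/5)$, and put

$$s=\lceil m/8\rceil,\qquad M=r!\,n^{r(R+1)}.$$

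Let $E\subseteq\rho$ be the set of tuples that lie in the boxes of more than $M$ cliques of $G$.

**Step 3: The case $|E|\ge s$.** The sunflower lemma [10] says that among more than $r!\,a^r$ sets of size $r$ there are $a$ sets whose pairwise intersections all equal one set, the kernel. Take $s$ tuples of $E$. For each, choose such a sunflower of $n^{R+1}$ cliques whose boxes contain it. A kernel spans at most $\binom{r-1}2\le R-2$ edges, and the cliques of a sunflower share no other edges.

Keep all kernel edges, and also sample each edge of $G$ independently with probability $1/n$. A given sunflower retains no complete clique with probability at most $(1-n^{-R})^{n^{R+1}}\le e^{-n}$. There are at most $2^n$ sunflowers, and the expected sample size is $o(s)$. So some outcome retains a clique from every sunflower and samples at most $s$ edges.

We obtain a graph $G'$ with at most $(R-1)s$ edges for which $rel(Q,G')$ has at least $s$ tuples, all in $\rho$. By a union bound over $Q$ and $G'$, the probability that such a pair exists is at most

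$$2^{o(m)}\big(O(p^{-(R-1)})\,q\big)^s.$$

This is $o(1)$, because (4) gives $qp^{-(R-1)}=p\,2^{o(n)}$, which is exponentially small.

**Step 4: The case $|E|<s$.** Define an $R$-uniform hypergraph $\mathcal H$ that depends only on $Q$ and $E$. Its vertices are the $Rk^2$ pairs of values from different domains. Each $y\in\prod V_i$ contributes the hyperedge formed by its $R$ pairs, unless $\emptyset\ne box(y)\subseteq E$. By (6), at most $\delta k^r$ assignments are omitted. Call a pair $(Q,E)$ with this property **admissible**.

For an admissible pair, $e(\mathcal H)\ge k^r/2$ and $\bar d\ge k^{r-2}/2$. Take $\tau=\delta p$. By (4) and the choice of $\gamma$, we have $\tau k^\theta\ge\delta^{-3}$.

Suppose $j\ge2$ pairs lie in a hyperedge and involve $a$ values. Then $j\le\binom a2$, so (2) gives $a-2\ge\theta(j-1)$. The number of hyperedges containing these pairs is at most

$$k^{r-a}\le2\bar d\,k^{-\theta(j-1)}\le2\delta^3\tau^{j-1}\bar d.$$

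The container theorem therefore applies, and it gives $\exp(O(\delta mn^2))=2^{o(m)}$ containers. Each container $\Gamma$ is a graph with at most $2\delta k^r$ cliques, counting the omitted assignments. Fix a set $F(\Gamma)$ of at most $\varepsilon k^2$ edges that meets all these cliques. These choices are made in advance for every admissible pair.

If a clique of our graph $G$ is a hyperedge, its box contains a tuple of $\rho\setminus E$. So $G$ spans at most $2mM$ hyperedges. On the other hand, since $\theta(R-1)=r-2$ and $R\ge3$,

$$\delta^2\tau^Rk^r=\delta^2\cdot\tau k^2\cdot(\tau k^\theta)^{R-1}\ge m\delta^{-3}.$$

As $M$ is polynomial in $n$, the graph $G$ lies in some container $\Gamma$.

The set $\rho_0\setminus E$ has at least $s$ tuples. Let $G'$ be the union of the witnesses of $s$ of them. Each witness has an edge in $F(\Gamma)$, so $G'$ is the union of at most $s$ edges of $F(\Gamma)$ and at most $(R-1)s$ further edges. Since $\varepsilon k^2\ge s$, the number of such graphs for a given $\Gamma$ is at most

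$$\Big(\frac{e\varepsilon k^2}s\Big)^s\Big(\frac{eRk^2}{(R-1)s}\Big)^{(R-1)s}\le(C\varepsilon p^{-R})^s,$$

where $C$ depends only on $r$.

The set $E\cup rel(Q,G')$ has at least $|E|+s$ tuples, all in $\rho$. Take a union bound over admissible $(Q,E)$, over $\Gamma$, and over the graphs $G'$ for which this set is that large. Since $\sum_Eq^{|E|}\le(1+q)^N\le e^m$, the probability that such objects exist is at most

$$2^{o(m)}e^m(C\varepsilon qp^{-R})^s\le2^{o(m)}e^m(Cc_0^{2R})^s.$$

This is $o(1)$ once $Cc_0^{2R}\le e^{-16}$.

We have shown that $H_\rho(r)>k$ w.h.p. Theorem 2 then forces $k\le K2^{O(\sqrt n)}$, so for large $n$ the maximum defining $\varepsilon$ equals $\varepsilon_r(2\delta)$. Since $\varepsilon_r$ is nondecreasing, the theorem holds with $c=\min(c_0,\gamma/2)$. □

Theorems 1, 2 and 4 together cover every $\alpha$, including the two breakpoints.

**Corollary 1:** For fixed $r\ge3$ and $0<\alpha<1$, a random relation satisfies $H_\rho(r)=N^{\kappa_r(\alpha)+o(1)}$ w.h.p. □

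**Corollary 2:** Fix $\alpha$ and $r$ so that $r'=r-\lceil2/\alpha\rceil\ge\max(3,1/\alpha)$. As $n\to\infty$,

$$N^{\kappa_r(\alpha)-o(1)}\le\max_{|\rho|\le N^\alpha}H_\rho(r)\le N^{\kappa_{r'}(\alpha)+o(1)}.$$

For fixed $\alpha$ and large $r$, both $\kappa_r(\alpha)$ and $\kappa_{r'}(\alpha)$ equal $\frac\alpha2+\frac{1-\alpha}{r^2}+O_\alpha(r^{-3})$.

**Proof:** For the lower bound, apply Corollary 1 with parameters slightly below $\alpha$ and use the continuity of $\kappa_r$. For the upper bound, apply Theorem 3 with $r'$ in place of $r$, noting that $\kappa_{r'}(\alpha)\ge\alpha/2$. □

## 6. Examples

**Example 1: adding variables one at a time.** For a random relation with about $N^{1/3}$ tuples, Corollary 1 gives the following exponents.

| $r$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\kappa_r(1/3)$ | $1/3$ | $1/4$ | $1/5$ | $17/90$ | $23/126$ |

Three hidden variables give the same exponent as one variable with a value for each tuple. The fourth and fifth bring large savings. After that the exponent decreases slowly towards $1/6$. The scheme of [6] has exponent $1/3$ for every fixed $r$.

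**Example 2: three hidden variables.** For a random relation with about $N^{2/3}$ tuples, w.h.p.,

$$cN^{7/18}\,\varepsilon_3(2^{-cn})^{-1/6}\le H_\rho(3)\le N^{7/18}\,2^{O(\sqrt n)}.$$

A scheme that reduced the last factor to $2^{o(\sqrt n)}$ would prove $\varepsilon_3(\delta)\ge2^{-o(\sqrt{\log(1/\delta)})}$. This would improve on the bound that Behrend's construction gives for the triangle removal lemma.

## 7. Conclusions

For random Boolean relations with about $2^{\alpha n}$ tuples and any fixed number $r\ge3$ of hidden variables, we have determined the exponent of the domain size. One value per tuple is optimal within a constant factor for $\alpha<1/r$. A bounded number of block memories is optimal within a constant factor for $1/r<\alpha<2/(r+1)$. Beyond that point, counting gives the right exponent but not the right order of magnitude.

In Dechter's scheme, additional hidden variables divide the domain size by their number. For random relations, each additional variable lowers the exponent once $r>1/\alpha$. Arbitrary relations of the same size reach the same exponent with at most $\lceil2/\alpha\rceil$ further variables.

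Two questions remain. We have not determined the subexponential factor in the third range, which Theorem 4 bounds from below in terms of the removal lemma. We have also not determined the exact worst-case exponent for a given $r$ when $\alpha>1/r$. Corollary 2 gives it only up to $O_\alpha(r^{-3})$.
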